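\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
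\newcommand{\cX}{\mathcal{X}}
\newcommand{\osc}{\mathsf{n}}
\newcommand{\df}{\mathfrak{d}}
\newcommand{\Tb}{\bar{T}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title[Convergence of the signature kernel PPDE solver]{Convergence for all square-integrable payoffs and error rates for the signature kernel solver of path-dependent PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pannier and Salvi introduced a signature kernel solver for the path-dependent PDEs (PPDEs) of Volterra processes. They proved its consistency on a compact set of bounded variation paths, for a regularised equation, under hypotheses that they could not verify in their examples. We show that the penalised form of the solver, with random collocation points, converges for every square-integrable payoff and source term. The result applies to the singular equation, for every Hurst index and without compactness, and it includes the rough Bergomi model. With $N$ points the price is obtained with error $o(N^{-1/2})$, which is faster than Monte Carlo. When the solution lies in the reproducing kernel Hilbert space, we show that no uniqueness hypothesis is needed and that the solver with exact constraints converges faster than any power of $N$, for a sampling law that does not depend on the payoff.
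\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path-dependent PDEs}
In a rough volatility model the variance is a function of a Gaussian process $\int_0^tK(t,r)\D W_r$, where typically $K(t,r)=(t-r)^{H-1/2}$. This process is not Markov, but the curve $\Theta^t:s\mapsto\int_0^{t\wedge s}K(s,r)\D W_r$ is. An option price is therefore a function $u^\star(t,X_t,\Theta^t)$ of time, the log-price and a path. It is governed by a backward Kolmogorov equation in which the path is differentiated twice along $K^t=K(\cdot,t)$, see \cite{VZ,BJP}. For $H<1/2$ this direction is unbounded and the paths have infinite variation.

\subsection{Signature kernels}
Pannier and Salvi \cite{PS} look for $u^\star$ in the reproducing kernel Hilbert space (RKHS) $\cH$ of the product of a Gaussian kernel and a signature kernel \cite{KO,SCFLY}. They select the element of least norm that satisfies the equation at finitely many points. Their main result \cite[Theorem 4.5]{PS} concerns a compact set $\cX$ of states whose paths have bounded variation, and a truncated direction $K^t$. It states that the approximations and their derivatives converge uniformly on $\cX$ as the points become dense, provided that
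\begin{enumerate}[(i)]
\item the approximations are relatively compact and the equation has a unique classical solution on $\cX$, or
\item the equation has a unique solution in $\cH$.
\end{enumerate}
Neither condition is verified in their examples \cite[Remark 2.2]{PS}, and (ii) excludes every payoff with a kink. No rate is given, so the comparison with Monte Carlo is left open there.

\subsection{Contributions}
We prove the following for a class of Kolmogorov equations that contains the three examples of \cite{PS}, with their singular directions and on the whole space of continuous paths.
\begin{itemize}
\item For \emph{every} square-integrable payoff and source term, the penalised solver described in \cite[Remark 2.4]{PS} converges with random collocation points, in mean square along the paths of the model and together with its hedging derivatives. The price error is $o(N^{-1/2})$, and no better rate holds for all data (Theorem \ref{th:main}). Nothing is assumed about the solution.
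\item If a solution exists in $\cH$, the uniqueness in (ii) is automatic for analytic coefficients, and the solver with exact constraints converges in the norm of $\cH$. Sampling from the model gives a price error $O(N^{-1+\ep})$. A reweighted sampling law gives an error $O(N^{-p})$ for every $p$ (Theorem \ref{th:exact}).
\end{itemize}
The proofs rest on three facts. The signature of a time-augmented continuous scalar path is twice differentiable along square-integrable directions (Proposition \ref{prop:sig}). The spectrum of the collocation problem decays faster than any power, for every $H>0$ (Proposition \ref{prop:decay}). Finally, the data of the equations solved by elements of $\cH$ are dense in $L^2$ (Proposition \ref{prop:dense}).

Our setting departs from \cite{PS} in two respects, explained in Remark \ref{rem:conventions}. We keep the past of the path instead of freezing it, and with several Volterra factors we use one signature kernel per factor.

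\subsection{Related literature}
The consistency argument of \cite{PS} is adapted from \cite{CHOS}, and finite-dimensional rates for solutions in the RKHS are given in \cite{BCHOS}. Bona-Pellissier, Meanti, Santacesaria and Rosasco \cite{PIKS} prove consistency of penalised collocation for solutions outside the RKHS. They work on compact subsets of $\bR^d$, with bounded data and an RKHS that is dense in the solution space. Bayer and Kellermann \cite{BK} study supervised regression with the signature kernel, for rough paths of H\"older exponent above $1/3$. They obtain consistency, and an excess risk $O(N^{-1/2})$ for targets in the RKHS. No differential operator is involved. Global approximation theorems that include derivatives are known for signatures \cite{ST}, and for neural operators applied to classical solutions of PDEs on Hilbert spaces \cite{CFHS}. These are existence results, whereas we analyse a scheme with finitely many points and allow data for which no classical solution exists.

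Several of our tools are borrowed. The treatment of scalar paths uses the transformation of Doss and Sussmann \cite{Doss,Suss} and a greedy partition in the spirit of \cite{CLL}. Bounding an error by a residual through It\^o's formula is standard. The reweighted sampling law and the least-squares estimates follow \cite{Bach,CM,KU}. The idea that a regression can accelerate Monte Carlo comes from the theory of control variates \cite{OGC,PoSe}.

\subsection{Outline}
Section \ref{sec:ppde} presents the equations and the solver, and Section \ref{sec:kernels} the kernel. The main theorems are stated and proved in Section \ref{sec:theory}. Section \ref{sec:outlook} lists what remains open. The estimates on paths and signatures are proved in Appendix \ref{sec:app}.

\section{Path-dependent PDEs}\label{sec:ppde}

\subsection{Path spaces}
Fix integers $d\ge0$ and $e,\ell\ge1$, and horizons $0<T\le\Tb$. Paths belong to $\cC=C([0,\Tb];\bR^e)$, with the supremum norm. Directions belong to the Hilbert space $U$ with norm
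\[
\norm{\eta}_U^2=\abs{\eta_0}^2+\int_0^{\Tb}\abs{\eta_s}^2\D s+\abs{\eta_{\Tb}}^2,
\]
in which $\cC$ is dense. For a scalar path, $\osc_\ep(\gamma)$ is the largest number of non-overlapping intervals over each of which the increment of $\gamma$ has modulus at least $\ep$. For a vector path we sum over the components. This count is bounded on compact subsets of $\cC$, and $\osc_1(\gamma+\gamma')\le\osc_{1/2}(\gamma)+\osc_{1/2}(\gamma')$. Constants $C$ may change from line to line.

\subsection{The target PDEs}
Let $W$ be an $\ell$-dimensional Brownian motion and let $Z_0=(X_0,\Theta^0)$ be an independent element of $\bR^d\times\cC$ with law $\nu$. They generate the augmented filtration $(\cF_t)$. The state $Z_t=(X_t,\Theta^t)$ is given by
\begin{equation}\label{eq:model}
\Theta^t_s=\Theta^0_s+\int_0^tK(s,r)\D W_r,\qquad \mathrm{d}X_t=b(t,\Theta^t)\D t+\sigma(t,\Theta^t)\D W_t .
\end{equation}

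\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The kernel $K:[0,\Tb]\times[0,T]\to\bR^{e\times\ell}$ is Borel, $K(s,r)=0$ for $s\le r$, and $\sup_t\int_0^{\Tb}\abs{K(s,t)}^2\D s<\infty$. There is $H\in(0,1/2]$ such that, for all finite families of non-overlapping intervals $[s_i,s_i']$ and all choices of signs,
\begin{equation}\label{eq:K}
\int_0^T\Big|\sum_i\pm\big(K(s_i',r)-K(s_i,r)\big)\Big|^2\D r\le C\sum_i(s_i'-s_i)^{2H}.
\end{equation}
\item The coefficients $b$ and $\sigma$ are Borel and bounded by $C\exp(C\norm{\gamma}_\infty)$.
\item Under $\nu$, the variable $\abs{x}+\abs{\gamma_0}+\osc_{1/2}(\gamma)$ has exponential moments of all orders.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Part (c) holds if $\nu$ has compact support, and in particular for a deterministic initial state. The next lemma is proved in Appendix \ref{app:paths}.

\begin{lemma}\label{lem:moments}
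Part (a) holds when each entry of $K$ is a multiple of $(s-r)^{H'-1/2}\one_{s>r}$ for some $H'\in(0,1)$, or a convolution kernel of bounded variation. Under Assumption \ref{ass}, $t\mapsto\Theta^t\in\cC$ has a continuous version, and for all $p\ge1$
\[
\bE\exp\big(p\sup_t\norm{\Theta^t}_\infty\big)+\sup_t\bE\exp\big(p\,\osc_1(\Theta^t)\big)<\infty .
\]
Consequently $\sup_t(\abs{b(t,\Theta^t)}+\abs{\sigma(t,\Theta^t)}+\abs{X_t})$ has moments of all orders.
\end{lemma}

Write $D$ for the derivative in $z=(x,\gamma)$. Let $V_j=(\sigma_j(t,\gamma),K^t_j)\in\bR^d\times U$, where $j$ indexes columns and $K^t=K(\cdot,t)$. Set
\[
\nabla h=(Dh[V_j])_{j\le\ell},\qquad \cL h=\partial_th+b\cdot\partial_xh+\frac12\sum_{j=1}^\ell D^2h[V_j,V_j].
\]
The equation to be solved is
\begin{equation}\label{eq:ppde}
\cL u=g\quad\text{for }t<T,\qquad u(T,\cdot)=\phi,
\end{equation}
where $\phi$ and $g$ are Borel functions with $\bE\,\phi(Z_T)^2+\bE\int_0^Tg(t,Z_t)^2\D t<\infty$.

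Let $\cT_t$ be the completed $\sigma$-field generated by $\Theta^t$ and the increments of $W$ after $t$. For $s\ge t$, both $\Theta^s$ and $X_s-X_t$ are $\cT_t$-measurable. By independence of increments,
\begin{equation}\label{eq:markov}
\bE[\Gamma\,|\,\cF_t]\ \text{ is a function of }\Theta^t\text{ whenever $\Gamma$ is integrable and $\cT_t$-measurable.}
\end{equation}
For the same reason $Z$ is Markov. We understand the solution $u^\star$ in the Feynman--Kac sense:
\begin{equation}\label{eq:FK}
Y_t=u^\star(t,Z_t)=\bE\Big[\phi(Z_T)-\int_t^Tg(s,Z_s)\D s\,\Big|\,\cF_t\Big],\qquad \mathrm{d}Y_t=g(t,Z_t)\D t+\zeta_t\cdot\mathrm{d}W_t .
\end{equation}
This is the value function that the examples of \cite{PS} aim at. The integrand $\zeta$ comes from martingale representation, and equals $\nabla u^\star$ when It\^o's formula applies to $u^\star$. The \emph{price} is $p^\star=\bE Y_0$, which is $u^\star(0,z_0)$ if $\nu=\delta_{z_0}$. The squared error of a function $h$ is
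\[
\cE(h)=\bE\sup_{t\le T}\abs{h(t,Z_t)-Y_t}^2+\bE\int_0^T\abs{\nabla h(t,Z_t)-\zeta_t}^2\D t .
\]

The examples of \cite{PS} are recovered as follows.
\begin{itemize}
\item \emph{Fractional Brownian motion.} Take $d=0$, $e=\ell=1$ and a payoff $\phi(\gamma_T)$.
\item \emph{VIX options.} Take $d=0$, $\Tb=T+\Delta$ and a payoff depending on $\gamma|_{[T,T+\Delta]}$.
\item \emph{Rough Bergomi.} Take $d=e=1$, $\ell=2$, $K=(\sqrt{2H}(s-r)^{H-1/2}\one_{s>r},0)$ and
\[
b=-\tfrac12\psi_t(\gamma_t),\qquad\sigma=\sqrt{\psi_t(\gamma_t)}\,\big(\rho,\sqrt{1-\rho^2}\big),\qquad\psi_t(y)=\psi_0\exp\big(cy-\tfrac12c^2t^{2H}\big).
\]
\end{itemize}
All Borel data of polynomial growth in $x$ and exponential growth in $\norm{\gamma}_\infty$ are allowed. This includes puts, digitals and VIX calls. Calls on $\E^X$ follow by parity when $\E^X$ is a martingale.

\subsection{A kernel method for PPDEs}
Fix a probability density $m$ on $[0,T)$ such that $1+\norm{K^t}_U^2\le Cm(t)$. One can always take $m$ proportional to $1+\abs{K(\Tb,t)}^2$. The uniform density works for bounded kernels, and for fractional kernels when $\Tb>T$. Let $\pi$ be the law of a point $\omega=(t,Z_t)$, where $t$ is independent of $Z$, equals $T$ with probability $1/2$, and otherwise has density $m$. Then \eqref{eq:ppde} reads $Au=f$, where
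\[
Ah(\omega)=\begin{cases}-\cL h(\omega)/m(t),&t<T,\\ h(\omega),&t=T,\end{cases}\qquad
f(\omega)=\begin{cases}-g(\omega)/m(t),&t<T,\\ \phi(z),&t=T.\end{cases}
\]
Since $m$ is bounded below, $f\in L^2(\pi)$. We write $\norm{\cdot}_\pi$ for the norm of this space and $\pi(\cdot)$ for integrals.

Section \ref{sec:kernels} constructs the RKHS $\cH$ and vectors $\xi(\omega)\in\cH$ with $Ah(\omega)=\langle h,\xi(\omega)\rangle$. Given points $\omega_1,\dots,\omega_N$, the \emph{exact scheme} is
\begin{equation}\label{eq:exact}
u_N^0=\operatorname{argmin}\big\{\norm{h}_\cH:Ah(\omega_i)=f(\omega_i)\text{ for }i\le N\big\}.
\end{equation}
Suppose now that $\omega_1,\omega_2,\dots$ are independent with law $\varrho\,\pi$, for a density $\varrho\ge1/2$. We write $\PP$ and $\EE$ for probability and expectation over these points, and $\pi_N(\varphi)=N^{-1}\sum_{i\le N}\varphi(\omega_i)/\varrho(\omega_i)$. For $\lambda>0$ the \emph{penalised scheme} is
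\begin{equation}\label{eq:ridge}
u_N=\operatorname*{argmin}_{h\in\cH}J_N(h),\qquad J_N(h)=\pi_N\big((Ah-f)^2\big)+\lambda\norm{h}_\cH^2 .
\end{equation}
The minimiser is $\sum_i\alpha_i\xi(\omega_i)$, where
\[
\big(\mathcal K+\lambda N\operatorname{diag}(\varrho(\omega_i))\big)\alpha=(f(\omega_i))_i,\qquad\mathcal K_{ij}=\langle\xi(\omega_i),\xi(\omega_j)\rangle .
\]
The matrix $\mathcal K$ is obtained by applying $A$ to both arguments of the kernel, and does not depend on the data. The case $\lambda=0$ gives \eqref{eq:exact} when the constraints are feasible. Writing $p(h)=\int h(0,z)\,\nu(\mathrm{d}z)$, we estimate the price by
\[
p_N=p(u_N)-2\pi_N(Au_N-f).
\]
The second term only uses the residuals at the collocation points.

Three questions have to be answered.
\begin{enumerate}
\item Is $\cL$ defined on $\cH$ when $K$ is singular? Proposition \ref{prop:sig} shows that it is.
\item Does a small residual imply a small error, and can the residual be made small? This is the content of Propositions \ref{prop:stab} and \ref{prop:dense}.
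\item How well do $N$ points control the residual? See Proposition \ref{prop:decay} and Lemma \ref{lem:sampling}.
\end{enumerate}

\section{Signature kernels}\label{sec:kernels}

\subsection{Derivatives in singular directions}
Let $G$ be a smooth map from $\bR^2$ to a separable Hilbert space $V$, whose derivatives of each order $\ge1$ are bounded. Let $\bB$ be the Banach algebra of tensor series $(a_n)_{n\ge0}$, with $a_n$ in the Hilbert tensor power $V^{\otimes n}$ and norm $\sum_n\norm{a_n}$. It embeds contractively in the Hilbert space $\bigoplus_nV^{\otimes n}$. For a scalar continuous path $\gamma$ of bounded variation, the signature is $S(\gamma)=S_{\Tb}\in\bB$, where
\[
\mathrm{d}S_s=S_s\,\mathrm{d}G(s,\gamma_s-\gamma_0),\qquad S_0=1 .
\]
The two propositions of this section are proved in Appendices \ref{app:sig} and \ref{app:decay}.

\begin{proposition}\label{prop:sig}
The map $S$ extends uniquely to a $C^2$ map on $C([0,\Tb];\bR)$. Its derivatives $DS(\gamma)$ and $D^2S(\gamma)$ extend to bounded linear and bilinear maps on $U$. In the corresponding operator norms they are continuous in $\gamma$, and
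\begin{equation}\label{eq:sigbound}
\norm{S(\gamma)}+\norm{DS(\gamma)}+\norm{D^2S(\gamma)}\le C^{1+\osc_1(\gamma)},
\end{equation}
where $C$ depends only on $\Tb$ and on the bounds for the derivatives of $G$.
\end{proposition}

\subsection{Product kernels}
From now on $G$ is either the identity of $\bR^2$ or the feature map of a Gaussian kernel on $\bR^2$. These choices give the plain and the lifted signature kernel. Let $\chi$ be the feature map of a Gaussian kernel on $\bR^{1+d+e}$, with arbitrary bandwidths, and put
\[
\Phi(t,x,\gamma)=\chi(t,x,\gamma_0)\otimes S(\gamma^1)\otimes\dots\otimes S(\gamma^e),\qquad\kappa(\omega,\omega')=\langle\Phi(\omega),\Phi(\omega')\rangle,
\]
where $\otimes$ is the tensor product of Hilbert spaces. We identify the RKHS $\cH$ of $\kappa$ on $[0,T]\times\bR^d\times\cC$ with the closed span of the values of $\Phi$, so that $h(\omega)=\langle h,\Phi(\omega)\rangle$. By Proposition \ref{prop:sig}, $\Phi$ is $C^2$ and its derivatives act continuously on directions in $U$. Hence $\xi=A\Phi$ is well defined with values in $\cH$, and $Ah=\langle h,\xi\rangle$.

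\begin{remark}\label{rem:conventions}
For $e=1$, $\kappa$ is the product kernel of \cite{PS}. There, the path is frozen on $[0,t]$ before it enters the kernel. We keep its past, as in \cite{VZ}. The solutions of the three examples ignore the past, so the target is unchanged. Freezing would make $\gamma_t$ the starting point of the path, and the kernel would have to be differentiated at the one point where $K^t$ blows up. For $e>1$ we multiply the signature kernels of the components, because the joint signature has no continuous extension to $\cC$.
\end{remark}

\subsection{Effective dimension and sampling laws}

\begin{proposition}\label{prop:decay}
The norm $\norm{\xi}$ has moments of all orders under $\pi$. For every $p>0$ there are orthogonal projections $\Pi_n$ of $\cH$, of rank at most $n$, such that $\pi(\norm{\xi-\Pi_n\xi}^2)=O(n^{-p})$.
\end{proposition}

In particular $A:\cH\to L^2(\pi)$ is bounded. Define
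\[
\Sigma=A^*A=\pi(\xi\otimes\xi),\qquad\Lambda_\lambda=\langle\xi,(\Sigma+\lambda)^{-1}\xi\rangle,\qquad\df_\lambda=\pi(\Lambda_\lambda)=\tr\big(\Sigma(\Sigma+\lambda)^{-1}\big).
\]
For any positive trace class operator $M$, splitting the trace along $\Pi_n$ gives
\begin{equation}\label{eq:trace}
\tr\big(M(M+\lambda)^{-1}\big)\le n+\lambda^{-1}\tr\big((I-\Pi_n)M\big).
\end{equation}
Taking $M=\Sigma$, $n=\lceil\lambda^{-\ep}\rceil$ and $p=1/\ep$, we obtain
\begin{equation}\label{eq:df}
\df_\lambda=O(\lambda^{-\ep})\quad\text{as $\lambda\to0$, for every }\ep>0 .
\end{equation}

\begin{definition}\label{def:design}
A design $(\varrho,a)$ is \emph{admissible} in either of the following cases.
\begin{itemize}
\item \emph{Plain sampling:} $\varrho=1$ and $0<a<1$.
\item \emph{Leverage sampling:} $a>0$ is arbitrary and
$\displaystyle\varrho=\frac12+\frac12\sum_{j\ge1}\frac{1}{j(j+1)}\,\frac{\Lambda_{2^{-j}}}{\df_{2^{-j}}}$.
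\end{itemize}
The associated penalty is $\lambda=N^{-a}$.
\end{definition}
Neither density depends on $N$, on $a$ or on the data.

\section{Main theoretical results}\label{sec:theory}

\subsection{Stability and density}

\begin{proposition}\label{prop:stab}
For $h\in\cH$ we have $\mathrm{d}h(t,Z_t)=\cL h\D t+\nabla h\cdot\mathrm{d}W_t$, and the stochastic integral is a square-integrable martingale. Moreover
\begin{equation}\label{eq:stab}
\cE(h)\le20\norm{Ah-f}_\pi^2,\qquad p(h)-p^\star=2\pi(Ah-f).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathsf L_n$ be piecewise linear interpolation on the $n$th dyadic grid of $[0,\Tb]$, and let $I^t=\Theta^t-\Theta^0$. The finite-dimensional It\^o formula applies to $h(t,X_t,\mathsf L_n\Theta^t)$, with $\mathsf L_nK^t$ in place of $K^t$. Almost surely $\mathsf L_n\Theta^t\to\Theta^t$ uniformly in $t$. The derivatives of $h$ at these points therefore converge uniformly in $t$, as multilinear maps on $\bR^{1+d}\times U$. By It\^o's isometry,
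\[
\int_0^T\norm{\mathsf L_nK^t-K^t}_U^2\D t=\bE\norm{\mathsf L_nI^T-I^T}_U^2\longrightarrow0 .
\]
So the drifts converge in $L^1(\mathrm{d}t)$ and the stochastic integrands in $L^2(\mathrm{d}t)$, almost surely, and the formula passes to the limit. By \eqref{eq:sigbound} and Lemma \ref{lem:moments}, $\bE\abs{\nabla h(t,Z_t)}^2\le Cm(t)$, which is integrable.

Put
\[
R=h(T,Z_T)-\phi(Z_T)-\int_0^T(\cL h-g)\D t,\qquad\bar R=\abs{h(T,Z_T)-\phi(Z_T)}+\int_0^T\abs{\cL h-g}\D t .
\]
Cauchy--Schwarz with weight $m$ gives $\bE\bar R^2\le4\norm{Ah-f}_\pi^2$. Comparing with \eqref{eq:FK},
\[
\abs{h(t,Z_t)-Y_t}\le\bE[\bar R\,|\,\cF_t],\qquad R=h(0,Z_0)-Y_0+\int_0^T(\nabla h-\zeta)\cdot\mathrm{d}W .
\]
Doob's inequality and It\^o's isometry yield $\cE(h)\le4\bE\bar R^2+\bE R^2\le5\bE\bar R^2$. Finally $p(h)-p^\star=\bE R=2\pi(Ah-f)$.
\end{proof}

Universality of $\kappa$ does not imply that the residual can be made small, since $A$ involves second derivatives in singular directions. We prove this by separating the variable $x$ and reducing to the path-dependent heat equation, which has polynomial solutions.

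\begin{proposition}\label{prop:dense}
The space $A\cH$ is dense in $L^2(\pi)$.
\end{proposition}

\begin{proof}
We allow complex scalars. Let $y_{ij}(\gamma)=\int_0^{\Tb}s^j\gamma^i_s\D s$. These countably many functionals separate the points of $\cC$, so they generate its Borel $\sigma$-field. Let $\cP$ be the space of polynomials in the $y_{ij}$ whose coefficients are Lipschitz functions of $t$. Fix $\theta\in\bR^d$.

\textbf{1)} \emph{For $q\in\cP$, $A(\E^{\ii\theta\cdot x}q)$ lies in the closure of $A\cH$.}
By Lemma \ref{lem:moments}, this element of $L^2(\pi)$ depends continuously on the coefficients of $q$ in $H^1(0,T)$. We may thus assume that they are polynomials in $t$. By the shuffle identity, $\int s^j(\gamma^i_s-\gamma^i_0)\D s$ is a finite linear combination of coordinates $S^w_{\rm id}(\gamma^i)$ of the plain signature, and so is any product of such integrals with the same $i$. It is therefore enough to treat
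\[
h=\E^{\ii\theta\cdot x}\,r(t,\gamma_0)\prod_{i\le e}S_{\rm id}^{w_i}(\gamma^i),\qquad r\text{ a polynomial}.
\]
A Gaussian RKHS consists of the functions whose Fourier transform is square integrable against the exponential of a fixed positive quadratic form. So $\E^{\ii\theta\cdot x}r(t,\gamma_0)\E^{-\ep\abs{(t,x,\gamma_0)}^2}$ belongs to the RKHS of $\chi$ for small $\ep$.

If $G$ is the identity, set $G_\ep=G$. Otherwise set $G_\ep(v)=v\,\E^{-\ep\abs v^2}$ on $\bR^2$. For small $\ep$ its two components lie in the RKHS of $G$. In both cases $G_\ep$ is a bounded linear image of $G$. Hence each coordinate $S^w_\ep$ of the signature built from $G_\ep$ is a bounded linear functional of one level of $S$, and
\[
h_\ep=\E^{\ii\theta\cdot x}\,r(t,\gamma_0)\,\E^{-\ep\abs{(t,x,\gamma_0)}^2}\prod_{i\le e}S_\ep^{w_i}(\gamma^i)\in\cH .
\]
The derivatives of $G_\ep$ of each order $\ge1$ are bounded uniformly in $\ep\le1$, and converge locally uniformly to those of the identity. By Remark \ref{rem:formula}, $Ah_\ep\to Ah$ pointwise. By \eqref{eq:sigbound}, $\abs{Ah_\ep}$ is bounded by $C^{\osc_1(\gamma)}$ times a fixed polynomial in $\abs x,\abs{\gamma_0},\abs b,\abs\sigma$. Lemma \ref{lem:moments} and dominated convergence give $Ah_\ep\to Ah$ in $L^2(\pi)$.

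\textbf{2)} \emph{Reduction to the heat equation.}
Take $\phi=\E^{\ii\theta\cdot x}\phi_0(\gamma)$ and $g=\E^{\ii\theta\cdot x}g_0(t,\gamma)$, with $\phi_0,g_0$ bounded and Borel. As $\theta,\phi_0,g_0$ vary, the corresponding functions $f$ span a dense subspace of $L^2(\pi)$, by uniqueness of Fourier transforms. It suffices to approximate these. Put $\mathsf a=\ii\theta\cdot b-\frac12\abs{\sigma^\top\theta}^2$ and $\mathsf b=\ii\sigma^\top\theta$. For $q\in\cP$,
\begin{equation}\label{eq:conj}
\cL(\E^{\ii\theta\cdot x}q)=\E^{\ii\theta\cdot x}(\cL q+\mathsf aq+\mathsf b\cdot\nabla q).
\end{equation}
The process $Y$ of \eqref{eq:FK} is bounded, so $\int_0^T\abs\zeta^2\D t$ has moments of all orders by the Burkholder--Davis--Gundy (BDG) inequality. The bounded process $v_t=\E^{-\ii\theta\cdot X_t}Y_t$ satisfies $v_T=\phi_0(\Theta^T)$ and, by the product rule,
\begin{equation}\label{eq:v}
\mathrm{d}v=\mu\D t+\tilde\zeta\cdot\mathrm{d}W,\qquad\tilde\zeta=\E^{-\ii\theta\cdot X}\zeta-\mathsf bv,\qquad\mu=g_0-\mathsf av-\mathsf b\cdot\tilde\zeta .
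\end{equation}
By Lemma \ref{lem:moments}, both $\mu$ and $\tilde\zeta$ are finite in the norm $\norm{\mu}_*=\big(\bE(\int_0^T\abs{\mu_t}^2\D t)^2\big)^{1/4}$.

We claim that $\mu$ is a Borel function of $(t,\Theta^t)$, up to a $\mathrm{d}t\otimes\bP$-null set. First, $v_t$ is the conditional expectation given $\cF_t$ of a $\cT_t$-measurable variable, so it is a function of $\Theta^t$ by \eqref{eq:markov}. Thus $v_s$ is $\cT_t$-measurable for $s\ge t$. The same then holds for $\int_t^s\tilde\zeta\D r$, which is the covariation of $v$ and $W$ over $[t,s]$. By Lebesgue's differentiation theorem, $\tilde\zeta_t$ is $\cT_t$-measurable for almost every $t$. It is also $\cF_t$-measurable, so it is a function of $\Theta^t$ by \eqref{eq:markov}. The claim follows from \eqref{eq:v}.

\textbf{3)} \emph{Polynomial approximation.}
Polynomials are dense in $L^4$ of any finite measure on $\bR^n$ with an exponential moment. By martingale convergence and Lemma \ref{lem:moments}, there are polynomials $\phi_n$ in the $y_{ij}$ with $\phi_n(\Theta^T)\to\phi_0(\Theta^T)$ in $L^4$. In the same way, the truncations of $\mu$ are limits in $L^4(\mathrm{d}t\otimes\bP)$ of polynomials in $t$ and the $y_{ij}$. Hence there are such polynomials $\mu_n$ with $\norm{\mu_n-\mu}_*\to0$.

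Consider the polynomials of bounded degree in finitely many $y_{ij}$. On this space, the problem $\cL q_n=\mu_n$, $q_n(T)=\phi_n$ is a finite system of linear ordinary differential equations. Its coefficients are bounded, because the numbers $y_{ij}(K^t_k)$ are bounded in $t$. So it has a solution $q_n\in\cP$. The variables $y_{ij}(\Theta^t)$ are It\^o processes, and the classical It\^o formula together with \eqref{eq:v} gives
\[
q_n(t,\Theta^t)-v_t=\bE\Big[(\phi_n-\phi_0)(\Theta^T)-\int_t^T(\mu_n-\mu)\D s\,\Big|\,\cF_t\Big].
\]
By Doob's inequality, $\sup_t\abs{q_n-v}\to0$ in $L^4$. The martingale part $\int_0^T(\nabla q_n-\tilde\zeta)\cdot\mathrm{d}W$ then tends to $0$ in $L^4$ as well, so $\norm{\nabla q_n-\tilde\zeta}_*\to0$ by BDG. Since $\sup_t(\abs{\mathsf a}+\abs{\mathsf b})\in L^4$, H\"older's inequality gives
\[
\cL q_n+\mathsf aq_n+\mathsf b\cdot\nabla q_n\longrightarrow\mu+\mathsf av+\mathsf b\cdot\tilde\zeta=g_0\quad\text{in }L^2(\mathrm{d}t\otimes\bP).
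\]
By \eqref{eq:conj} and the lower bound on $m$, $A(\E^{\ii\theta\cdot x}q_n)\to f$ in $L^2(\pi)$. Step 1 concludes the proof.
\end{proof}

\subsection{Consistency and rates}
The approximation error of the data at scale $\lambda$ is
\[
\cR_\lambda(f)=\min_{h\in\cH}\big\{\norm{Ah-f}_\pi^2+\lambda\norm h_\cH^2\big\}.
\]
We now state the two main theorems. Their proofs close the section.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, let $\phi$ and $g$ be square integrable, and let $(\varrho,a)$ be admissible, with $\lambda=N^{-a}$. Then $\cR_\lambda(f)\to0$. There is $N_0$, independent of the data, such that the bounds below hold for $N\ge N_0$.
\begin{enumerate}[(a)]
\item $\EE\,\cE(u_N)\le80\,\cR_\lambda(f)$. Moreover $\cE(u_N)\to0$ almost surely.
\item $\EE\abs{p_N-p^\star}\le3\sqrt{\cR_\lambda(f)/N}=o(N^{-1/2})$.
\item If $m$ is constant and leverage sampling is used with $a\ge(d+e+7)/2$, then (b) also holds with $p(u_N)$ in place of $p_N$.
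\end{enumerate}
\end{theorem}

For the exact scheme we also consider deterministic points in $\cX=[0,T]\times\mathcal O\times\mathcal B$. Here $\mathcal O\subset\bR^d$ has non-empty interior and $\mathcal B\subset\cC$ contains a $C^1$-ball centred at $0$. The compact balls of H\"older paths of bounded variation used in \cite{PS} have this property.

\begin{theorem}\label{th:exact}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(a)]
\item Suppose that $b$ and $\sigma$ are continuous, that $c\mapsto(b,\sigma)(t,c\gamma)$ is real analytic on $\bR$ for all $t,\gamma$, and that $t\mapsto K^t$ is continuous from $[0,T)$ to $U^\ell$. Let $(\omega_i)$ be a sequence that is dense in $\cX$, and whose points with $t=T$ are dense in $\cX\cap\{t=T\}$. If some $u\in\cH$ solves \eqref{eq:ppde} on $\cX$, then it is the only such element, and $\norm{u_N^0-u}_\cH\to0$. In particular all derivatives up to order two converge, uniformly on compact subsets of $[0,T]\times\bR^d\times\cC$ and over directions in the unit ball of $U$.
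\item Suppose that $f=Au^\star$ with $u^\star\in\cH$. For every admissible design,
\[
\EE\,\cE(u^0_N)\le C_aN^{-a}\norm{u^\star}_\cH^2 .
\]
With leverage sampling, the error thus decays faster than every power of $N$.
\item In the setting of (b), plain sampling gives $\EE\abs{p(u_N^0)-p^\star}\le C_\ep N^{-1+\ep}\norm{u^\star}_\cH$ for every $\ep>0$.
\end{enumerate}
\end{theorem}

\textbf{On the hypotheses.} Assumption \ref{ass} and the conditions on $b,\sigma,K$ in Theorem \ref{th:exact}(a) hold in the three examples, for fractional and for truncated kernels. Theorem \ref{th:main} therefore applies to them with no further condition. Its mode of convergence cannot be that of \cite{PS}, because a payoff with a kink is not a $C^2$-limit of elements of $\cH$. If $\cR_\lambda(f)=O(\lambda^s)$ for some $s>0$, however small, then leverage sampling with large $a$ reaches any prescribed polynomial rate.

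\textbf{On the collocation points.} No analogue of Theorem \ref{th:main} holds for points confined to a compact set $\cX$. Take the fractional Brownian example with $g=0$ and $\phi=(\gamma_T-k)_+$, where $k>\sup_\cX\gamma_T$. Both schemes return $0$, whereas the price is positive. Plain sampling only requires simulating \eqref{eq:model}.

\textbf{On the rate $o(N^{-1/2})$.} There is no sequence $\ep_N\to0$ such that $\EE\abs{p_N-p^\star}=O(\ep_NN^{-1/2})$ for all square-integrable data. Indeed, choose $c$ such that $B_0=\{t<T,\ \varrho\le c,\ m\le c\}$ has positive measure. Every $f\in L^2(\pi)$ supported in $B_0$ comes from square-integrable data. By the Banach--Steinhaus theorem, the rate would hold uniformly over such $f$ of norm one. As $\pi$ has no atoms in $B_0$, for large $N$ there is $B\subset B_0$ with $\pi(B)=1/(2cN)$. Let $f=\one_B/\sqrt{\pi(B)}$. With probability at least $1/2$ no point falls in $B$, and then $p_N=0$ while $p^\star=\sqrt{2/(cN)}$.

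\medskip
The proofs need one lemma on sampling. Call a sequence \emph{negligible} if it is $O(N^{-p})$ for every $p$. Put $\Sigma_N=\pi_N(\xi\otimes\xi)$ and $\tilde\xi=(\Sigma+\lambda)^{-1/2}\xi$, so that $\norm{\tilde\xi}^2=\Lambda_\lambda$. Let $\cG_N$ be the event $\{\Sigma_N+\lambda\ge\frac12(\Sigma+\lambda)\}$.

\begin{lemma}\label{lem:sampling}
For an admissible design there is $\vartheta\in(0,1)$ such that, with $F=\{\Lambda_\lambda>N^\vartheta\varrho\}$, the sequence $\tau_N=\pi(\Lambda_\lambda\one_F)$ is negligible. Moreover $\PP(\cG_N^c\,|\,\omega_i)\le\delta_N$ for all $i\le N$, where $\delta_N$ is deterministic and negligible.
\end{lemma}

\begin{proof}
For plain sampling take $\vartheta=(1+a)/2$. Since $\Lambda_\lambda\le N^a\norm\xi^2$, we have $\tau_N\le N^a\pi(\norm\xi^2\one\{\norm\xi^2>N^{\vartheta-a}\})$. This is negligible because $\norm\xi$ has all moments. For leverage sampling take $\vartheta=1/2$ and $j=\lceil\log_2(1/\lambda)\rceil$. Then $\Lambda_\lambda\le\Lambda_{2^{-j}}\le2j(j+1)\df_{2^{-j}}\varrho$, so $F$ is empty for large $N$ by \eqref{eq:df}.

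Let $R_j=(\one_{F^c}\,\tilde\xi\otimes\tilde\xi/\varrho)(\omega_j)$. Then $0\le\EE R_j\le I$, and in Hilbert--Schmidt norm $\norm{R_j}\le N^\vartheta$ and $\EE\norm{R_j}^2\le N^\vartheta\df_\lambda$. Dropping positive terms,
\[
(\Sigma+\lambda)^{-1/2}(\Sigma_N+\lambda)(\Sigma+\lambda)^{-1/2}=I+(\pi_N-\pi)(\tilde\xi\otimes\tilde\xi)\ge\Big(1-\frac1N-\tau_N\Big)I+\frac1N\sum_{j\ne i}(R_j-\EE R_j).
\]
We use Bernstein's inequality in Hilbert spaces \cite{Pin}. It states that a sum of independent centred vectors of norm at most $L$, whose second moments add up to at most $v$, has norm at least $s$ with probability at most $2\exp(-s^2/(2v+2Ls))$. So the sum over $j\ne i$, which is independent of $\omega_i$, has norm at least $N/4$ with probability at most $2\exp(-cN^{1-\vartheta}/(1+\df_\lambda))$ for some $c>0$. This is negligible by \eqref{eq:df}, and $1/N+\tau_N\le1/4$ for large $N$.
\end{proof}

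\begin{proof}[Proof of Theorem \ref{th:main}]
Proposition \ref{prop:dense} gives $\cR:=\cR_\lambda(f)\to0$. Let $\bar u$ attain $\cR$, and put $r=A\bar u-f$, $w=u_N-\bar u$ and $\norm h_\lambda^2=\langle h,(\Sigma+\lambda)h\rangle$. All thresholds on $N$ and all $o(1)$ terms in the bounds below are independent of $f$.

\textbf{(a)} Since $J_N$ is quadratic with minimiser $u_N$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:quad}
\langle u_N-h,(\Sigma_N+\lambda)(u_N-h)\rangle=J_N(h)-J_N(u_N)\le J_N(h).
\end{equation}
Thus $\norm w_\lambda^2\le2J_N(\bar u)$ on $\cG_N$, and $\norm w^2_\lambda\le(1+\norm\Sigma/\lambda)J_N(\bar u)$ everywhere. We have $\EE J_N(\bar u)=\cR$. Each term of $J_N(\bar u)$ depends on at most one point, so $\EE[J_N(\bar u)\one_{\cG_N^c}]\le\delta_N\cR$. Hence, for large $N$,
\begin{equation}\label{eq:w}
\EE\norm w_\lambda^2\le3\cR .
\end{equation}
Expanding around $\bar u$ gives $\norm{Au_N-f}_\pi^2+\lambda\norm{u_N}_\cH^2=\cR+\norm w_\lambda^2$, and the bound follows from \eqref{eq:stab}.

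By the Borel--Cantelli lemma, almost surely $\cG_N$ holds for all large $N$. For fixed $h$, \eqref{eq:quad} and the strong law of large numbers then give $\limsup_N\norm{A(u_N-h)}_\pi^2\le2\norm{Ah-f}_\pi^2$. Let $h$ run through a sequence with $Ah\to f$. This shows that $Au_N\to f$, and so $\cE(u_N)\to0$, almost surely.

\textbf{(b)} Let $\Xi=\norm{(\pi-\pi_N)\tilde\xi}$. By \eqref{eq:stab},
\[
\tfrac12\abs{p_N-p^\star}=\abs{(\pi-\pi_N)(r+Aw)}\le\abs{(\pi-\pi_N)r}+\Xi\,\norm w_\lambda .
\]
Since $\varrho\ge1/2$, the first term has expectation at most $\sqrt{2\cR/N}$. For the same reason $\EE\,\Xi^2\le2\df_\lambda/N$ and $\EE\,\Xi^4\le C\lambda^{-2}$.

Let $\cG_N'$ be the event that $\cG_N$ holds and no point lies in $F$. Its complement has probability at most $\delta_N+N\tau_N$. By H\"older's inequality and \eqref{eq:w}, its complement contributes a negligible multiple of $\sqrt\cR$ to $\EE[\Xi\norm w_\lambda]$.

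The optimality conditions for $u_N$ and $\bar u$ give $(\Sigma_N+\lambda)w=(\pi-\pi_N)(r\xi)$. On $\cG'_N$ we deduce
\[
\norm w_\lambda\le2\norm{(\pi-\pi_N)(r\tilde\xi)}\le2\norm{(\pi-\pi_N)(r\tilde\xi\one_{F^c})}+2\sqrt{\tau_N\cR}.
\]
The last norm has second moment at most $N^{-1}\pi(r^2\Lambda_\lambda\one_{F^c}/\varrho)\le N^{\vartheta-1}\cR$. By Cauchy--Schwarz and \eqref{eq:df},
\[
\EE\big[\Xi\norm w_\lambda\one_{\cG_N'}\big]\le2\sqrt{2\df_\lambda}\,\big(N^{(\vartheta-1)/2}+\sqrt{\tau_N}\big)\sqrt{\cR/N}=o(1)\sqrt{\cR/N}.
\]
Altogether $\EE\abs{p_N-p^\star}\le(2\sqrt2+o(1))\sqrt{\cR/N}$, and $2\sqrt2<3$.

\textbf{(c)} For every $h\in\cH$, the optimality of $u_N$ gives
\[
\pi_N(Au_N-f)=\pi_N\big((Au_N-f)(1-Ah)\big)-\lambda\langle u_N,h\rangle .
\]
Since $\EE J_N(u_N)\le\cR$, Cauchy--Schwarz yields $\EE\abs{\pi_N(Au_N-f)}\le\sqrt{\cR\,\cR_\lambda(1)}$. To bound $\cR_\lambda(1)$, take $h=(2-t/T)\E^{-\ep\abs{(t,x,\gamma_0)}^2}$ with $\ep$ small. The Fourier description of the Gaussian RKHS gives $\norm h_\cH^2\le C\ep^{-(d+e+3)/2}$. As $m=1/T$, we have $A(2-t/T)=1$, and Lemma \ref{lem:moments} gives $\norm{Ah-1}_\pi\le C\ep$. With $\ep=1/N$ we obtain $\cR_\lambda(1)\le CN^{-2}$. So $\EE\abs{p_N-p(u_N)}=o(1)\sqrt{\cR/N}$, and the last bound of (b) applies.
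\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $\cH_N$ be the span of $\xi(\omega_1),\dots,\xi(\omega_N)$. If $u\in\cH$ satisfies the constraints in \eqref{eq:exact}, then $u^0_N$ is its orthogonal projection on $\cH_N$.

\textbf{(a)} Uniqueness and convergence in $\cH$ both follow once we show that $h=0$ whenever $h\in\cH$ and $Ah(\omega_i)=0$ for all $i$. By continuity, $Ah=0$ on $\cX$. Fix $t$ and a $C^1$ path $\gamma$. By Remark \ref{rem:formula} and the hypothesis on $b$ and $\sigma$, the function $(x,c)\mapsto Ah(t,x,c\gamma)$ is real analytic on $\bR^{d+1}$. It vanishes on an open set, hence everywhere. Since $C^1$ paths are dense, $\cL h=0$ and $h(T,\cdot)=0$ on the whole state space.

Now start \eqref{eq:model} at an arbitrary time $t$ from an arbitrary state $z$. This system again satisfies Assumption \ref{ass}, and the It\^o formula of Proposition \ref{prop:stab} holds on $[t,T]$ with the same proof. It gives $h(t,z)=\bE[h(T,Z_T)-\int_t^T\cL h\D s]=0$. The statement on derivatives follows because the derivatives of $\Phi$ are bounded on compact sets.

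\textbf{(b)} Put $w=u_N^0-u^\star$, so that $\Sigma_Nw=0$ and $\norm w_\cH\le\norm{u^\star}_\cH$. On $\cG_N$ we have $\norm{Aw}_\pi^2+\lambda\norm w_\cH^2\le2\lambda\norm w_\cH^2$. Therefore $\EE\norm{Aw}_\pi^2\le(\lambda+\delta_N\norm\Sigma)\norm{u^\star}_\cH^2$, and \eqref{eq:stab} concludes.

\textbf{(c)} Write $\xi_i=\xi(\omega_i)$ and let $\Delta$ be the distance from $\xi_{N+1}$ to $\cH_N$. Since $w\perp\cH_N$, \eqref{eq:stab} gives
\[
\EE\abs{p(u_N^0)-p^\star}\le2\,\EE\abs{\langle w,\xi_{N+1}\rangle}\le2\norm{u^\star}_\cH\,\EE\Delta .
\]
Let $M=\sum_{i\le N+1}\xi_i\otimes\xi_i$ and $l_i=\langle\xi_i,(M+N^{-2})^{-1}\xi_i\rangle$. If $\Delta>0$, there is a unit vector $v\perp\cH_N$ with $\langle v,\xi_{N+1}\rangle=\Delta$. By Cauchy--Schwarz,
\[
\Delta^2\le l_{N+1}\langle v,(M+N^{-2})v\rangle=l_{N+1}(\Delta^2+N^{-2}).
\]
So $\Delta>1/N$ implies $l_{N+1}>1/2$. By exchangeability, \eqref{eq:trace} with $n=\lceil N^{\ep/2}\rceil$, and Proposition \ref{prop:decay},
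\[
\PP(\Delta>1/N)\le\frac2{N+1}\,\EE\tr\big(M(M+N^{-2})^{-1}\big)=O(N^{-1+\ep/2}).
\]
As $\Delta\le\norm{\xi_{N+1}}$, which has all moments, H\"older's inequality gives $\EE\Delta=O(N^{-1+\ep})$.
\end{proof}

\section{Outlook}\label{sec:outlook}
Our rates count collocation points. They assume exact kernel evaluations, and include neither the cost of the linear system nor the offline cost of sampling from the leverage density. A comparison with Monte Carlo in terms of running time would have to include these. We have not determined how fast $\cR_\lambda(f)$ decays for a put, nor whether the exact scheme converges for such a payoff. Non-Gaussian Volterra processes and coefficients depending on $x$ would need a new proof of Proposition \ref{prop:dense}.

\appendix
\section{Proofs of the path and signature estimates}\label{sec:app}

\subsection{Estimates for the Volterra process}\label{app:paths}

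\begin{proof}[Proof of Lemma \ref{lem:moments}]
\textbf{1)} Only \eqref{eq:K} needs checking, and we can do so entry by entry. For the fractional kernel with $H'<1/2$, extend the integral to $r\in\bR$. By the Mandelbrot--Van Ness representation \cite{MVN}, it becomes a constant times the variance of a signed sum of increments of fractional Brownian motion. The covariances $\Gamma_{ij}$ of these increments are non-positive for $i\ne j$, and $\sum_{i,j}\Gamma_{ij}\ge0$. So the variance is at most $\sum_{i,j}\abs{\Gamma_{ij}}\le2\sum_i\Gamma_{ii}=2\sum_i(s_i'-s_i)^{2H'}$.

A convolution kernel of bounded variation is, for almost every $r$, the integral of $\one_{s-r>v}$ against a finite signed measure in $v$. Minkowski's inequality gives \eqref{eq:K} with $H=1/2$. This also covers $H'\ge1/2$.

\textbf{2)} We argue component by component, with $I^t=\Theta^t-\Theta^0$. By \eqref{eq:K} and Kolmogorov's criterion, the $H/2$-H\"older norm of $I^t$ has moments of all orders, uniformly in $t$. With the interpolation $\mathsf L_n$ of Proposition \ref{prop:stab}, $t\mapsto\mathsf L_nI^t$ is a continuous finite-dimensional martingale. Doob's inequality gives
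\[
\bE\sup_t\norm{\mathsf L_nI^t-\mathsf L_{n'}I^t}_\infty^2\le4\,\bE\norm{\mathsf L_nI^T-\mathsf L_{n'}I^T}_\infty^2\longrightarrow0 .
\]
So $(t,s)\mapsto I^t_s$ has a continuous version. Its supremum has all exponential moments by Fernique's theorem. The same holds for $\norm{\Theta^0}_\infty\le\abs{\Theta^0_0}+1+\osc_1(\Theta^0)$.

\textbf{3)} Let $F_n$ be the supremum of $\sum_{i\le n}\pm(I^t_{s_i'}-I^t_{s_i})$ over $n$ non-overlapping intervals and all signs. The H\"older bound and concavity give $\bE F_n\le Cn^{1-H/2}$. By \eqref{eq:K} and concavity, each of these Gaussian sums has variance at most $Cn^{1-2H}$. Gaussian concentration yields, for large $n$ and uniformly in $t$,
\[
\bP\big(\osc_{1/2}(I^t)\ge n\big)\le\bP(F_n\ge n/2)\le\exp(-n^{1+2H}/C).
\]
Since $\osc_1(\Theta^t)\le\osc_{1/2}(\Theta^0)+\osc_{1/2}(I^t)$, the exponential moments of $\osc_1(\Theta^t)$ are bounded in $t$. The last claim follows from Assumption \ref{ass}(b) and BDG.
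\end{proof}

\subsection{Differentiability estimates for the signature}\label{app:sig}

\begin{proof}[Proof of Proposition \ref{prop:sig}]
The map $\gamma\mapsto\gamma-\gamma_0$ is bounded for the supremum norm and on $U$, so we may assume that paths and directions vanish at $0$.

\textbf{1)} \emph{A formula without $\mathrm{d}\gamma$.}
Let $P(s;c,y)\in\bB$ solve $\partial_yP=P\,\partial_yG(s,y)$ with $P(s;c,c)=1$. It is invertible, and $P(s;c,y)P(s;y,c')=P(s;c,c')$. Put
\[
Q_c(s,y)=(P\,\partial_sG-\partial_sP)\,P^{-1},\qquad\text{where }P=P(s;c,y).
\]
By Gr\"onwall's lemma, $P$, $P^{-1}$, $Q_c$ and each of their derivatives in $(s,y)$ are bounded on $\{\abs{y-c}\le3\}$, uniformly in $s$ and $c$. If $\gamma$ has bounded variation, the chain rule shows that $E_s=S_sP(s;c,\gamma_s)^{-1}$ solves $\mathrm{d}E_s=E_sQ_c(s,\gamma_s)\D s$.

Take any times $0=s_0\le\dots\le s_{M+1}=\Tb$ and any levels $c_0=0,c_1,\dots,c_M$, and write $c_{M+1}=\gamma_{\Tb}$. Use the level $c_i$ on $[s_i,s_{i+1}]$. Since $P(s;c,y)P(s;c',y)^{-1}=P(s;c,c')$, we get
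\begin{equation}\label{eq:formula}
S(\gamma)=\prod_{i=0}^M\bigg[\Big(\sum_{n\ge0}\int_{s_i<r_1<\dots<r_n<s_{i+1}}Q_{c_i}(r_1,\gamma_{r_1})\cdots Q_{c_i}(r_n,\gamma_{r_n})\D r\Big)P(s_{i+1};c_i,c_{i+1})\bigg],
\end{equation}
with the factors ordered from left to right. The right side is continuous in $\gamma$ for the supremum norm. It thus defines the unique continuous extension of $S$, and \eqref{eq:formula} holds for all continuous paths and all times and levels. The only point value of $\gamma$ that appears is $\gamma_{\Tb}$.

\textbf{2)} \emph{Expansion in fixed tensors.}
Multiply $Q_c(s,c+y)$ and $P(s;c,c+y)$ by a smooth cutoff that equals $1$ on $[0,\Tb]\times[-2,2]$ and is supported in $(-1,\Tb+1)\times(-3,3)$. Expand the products in the real trigonometric basis $(\varphi_j)$ of the larger rectangle, scaled so that $\max_{k\le3}\norm{\partial_y^k\varphi_j}_\infty=1$. On $[0,\Tb]\times[-2,2]$ this gives
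\[
Q_c(s,c+y)=\sum_j\varphi_j(s,y)\,\mathsf q_{c,j},\qquad P(s;c,c+y)=\sum_j\varphi_j(s,y)\,\mathsf p_{c,j}.
\]
The Fourier coefficients of a smooth function decay faster than any power, so
\[
L_q=\sup_c\sum_j\big(\norm{\mathsf q_{c,j}}^q+\norm{\mathsf p_{c,j}}^q\big)<\infty\qquad\text{for all }q\in(0,1].
\]

Fix $\gamma$. Let $s_{i+1}$ be the first time after $s_i$ at which $\abs{\gamma-c_i}=1$, and let $c_{i+1}=\gamma_{s_{i+1}}$. After $M\le\osc_1(\gamma)$ steps no such time remains, and we set $s_{M+1}=\Tb$. The levels $\mathbf c=(c_0,\dots,c_M)$ form a walk from $0$ with steps $\pm1$. Keep these times and levels fixed. For every $\tilde\gamma$ with $\norm{\tilde\gamma-\gamma}_\infty<1$, inserting the expansions in \eqref{eq:formula} gives
\begin{equation}\label{eq:expansion}
S(\tilde\gamma)=\sum_\iota\beta_\iota(\tilde\gamma)\,a_{\mathbf c,\iota}.
\end{equation}
The index $\iota$ lists the orders $n_0,\dots,n_M$ of the iterated integrals and one Fourier index for each factor $Q$ or $P$. The tensor $a_{\mathbf c,\iota}$ is the ordered product of the corresponding $\mathsf q_{c_i,j}$ and $\mathsf p_{c_i,j}$. It depends on $\gamma$ only through $\mathbf c$. With $n=\sum_in_i$, the scalar $\beta_\iota$ is the integral, over a product of simplices, of a product of $n+M+1$ functions $\varphi_j$. The path enters $n+1$ of them, through $\tilde\gamma_{r_1},\dots,\tilde\gamma_{r_n}$ and $\tilde\gamma_{\Tb}$.

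\textbf{3)} \emph{Bounds.}
Let $\norm\eta_U,\norm{\bar\eta}_U,\norm{\eta'}_\infty\le1$, and put $\Gamma_\eta(r)=1+\abs{\eta_{\Tb}}+\sum_{l\le n}\abs{\eta_{r_l}}$. By the product rule, each of $\beta_\iota$, $D\beta_\iota[\eta]$, $D^2\beta_\iota[\eta,\bar\eta]$ and $D^3\beta_\iota[\eta,\bar\eta,\eta']$ is bounded by the integral of $(n+1)\Gamma_\eta\Gamma_{\bar\eta}$ over the product of simplices. This integrand is symmetric, so by Cauchy--Schwarz the integral is at most
\[
\frac{n+1}{\prod_in_i!}\int_{[0,\Tb]^n}\Gamma_\eta\Gamma_{\bar\eta}\D r\le\frac{(n+1)(2+n\Tb^{-1/2})^2\,\Tb^n}{\prod_in_i!}\le C\prod_{i=0}^M\frac{(2\Tb)^{n_i}}{n_i!}=:B_\iota .
\]
The norm of $\bB$ is submultiplicative. Hence, for all $q\in(0,1]$,
\begin{equation}\label{eq:lq}
\sum_\iota\big(B_\iota\norm{a_{\mathbf c,\iota}}\big)^q\le C^q\Big(L_q\sum_{k\ge0}\frac{L_q^k(2\Tb)^{qk}}{(k!)^q}\Big)^{M+1}\le C_q^{M+1}.
\end{equation}
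Take $q=1$. The series \eqref{eq:expansion} may then be differentiated term by term. Its first two derivatives are bounded on $U$ and satisfy \eqref{eq:sigbound}. The bounds on the next derivative show that they are locally Lipschitz in $\gamma$ in operator norm.
\end{proof}

\begin{remark}\label{rem:formula}
We use two consequences of \eqref{eq:formula} with $M=0$. In that formula and its first two derivatives, the $n$th term is bounded by $C^n/n!$, where $C$ depends on bounds for $P$, $Q_0$ and their first two $y$-derivatives over the range of the path.

First, suppose that the derivatives of $G_\ep$ converge locally uniformly to those of $G$. Then the same holds for $P$ and $Q_0$, by continuous dependence for linear equations. So $S$, $DS[\eta]$ and $D^2S[\eta,\eta]$ converge at each $\gamma$, for each $\eta\in U$.

Second, the identity and the Gaussian feature maps extend to entire maps with values in the complexified spaces. For these, $P(s;0,y)$ and $Q_0(s,y)$ are entire in $y$, and the series converge locally uniformly. So $S(c\gamma)$, $DS(c\gamma)[\eta]$ and $D^2S(c\gamma)[\eta,\eta]$ are entire in $c$. The map $\chi$ is entire as well.
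\end{remark}

\subsection{Spectral estimates for the kernel}\label{app:decay}

\begin{proof}[Proof of Proposition \ref{prop:decay}]
We work under $\pi$. Call a random vector \emph{compressible} if, for all $p\ge1$ and $q\in(0,1)$, it can be written as $\sum_j\beta_ja_j$, with deterministic vectors $a_j$ and real random variables $\beta_j$ such that
\[
\sum_j\big(\norm{\beta_j}_{L^p}\norm{a_j}\big)^q<\infty .
\]
This property is preserved by finite sums and bounded linear maps. By H\"older's inequality, it is also preserved by tensor products and by multiplication with scalars that have all moments.

Let $\gamma$ be a component of the path and $\eta$ an entry of $K^t/\sqrt{m(t)}$, so that $\norm\eta_U$ is bounded. Multiply \eqref{eq:expansion} by the indicator that the walk of $\gamma$ equals $\mathbf c$, and sum over $\mathbf c$. This expands $S(\gamma)$, $DS(\gamma)[\eta]$ and $D^2S(\gamma)[\eta,\eta]$ in the deterministic tensors $a_{\mathbf c,\iota}$. There are $2^M$ walks with $M$ steps. By \eqref{eq:lq}, the sum to be bounded is at most a constant times
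\[
\sum_{M\ge0}2^M\,C_q^{M+1}\,\pi\big(\osc_1(\gamma)\ge M\big)^{q/p}.
\]
This is finite because $\osc_1(\gamma)$ has all exponential moments. So these three vectors are compressible.

The same holds for $\chi(t,x,\gamma_0)$ and its partial derivatives. Indeed, all derivatives of $\chi$ are bounded. On each unit cube of the integer lattice, a cutoff and a Fourier expansion give coefficients whose $q$th powers are summable, uniformly over the cubes. Since $(t,x,\gamma_0)$ has all moments, the probabilities of the cubes raised to the power $q/p$ are summable.

By the product rule, $\xi$ is a finite sum of tensor products of the vectors above. Each is multiplied by $\one_{t=T}$, or by $\one_{t<T}$ times a polynomial in $b$, $\sigma$ and $m^{-1/2}$. Hence $\xi$ is compressible, and after projection we may take $a_j\in\cH$. The triangle inequality gives $\xi\in L^p$ for every $p$.

Finally take $p=2$ and arrange the numbers $\norm{\beta_j}_{L^2}\norm{a_j}$ in decreasing order. The $j$th is $O(j^{-1/q})$. If $\Pi_n$ projects on the span of $a_1,\dots,a_n$, then $\norm{\xi-\Pi_n\xi}_{L^2}=O(n^{1-1/q})$. As $q$ is arbitrarily small, the proof is complete.
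\end{proof}

\end{document}
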